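# Off by Two! The Cost of Placing Every Item in Active Preference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maystre and Grossglauser showed that one run of Quicksort places each of $n$ items within $O(\lambda\log n)$ positions of its rank, when comparisons follow a Bradley–Terry model whose parameters form a Poisson process of rate $\lambda$. How much better can an adaptive strategy do? We answer this question for every constant tolerance. Placing every item within two positions takes $\Theta(n\log n)$ comparisons, the order of a single sort. Placing every item within one position has a sharp threshold at $2\lambda^2n\ln^2n$ comparisons. Placing every item exactly takes $\Theta(n^2)$. For the same three tasks, repeated sorting needs $n^{5/3}$, $n^2$ and $n^3$ comparisons, up to factors $n^{o(1)}$, even if the outcomes are decoded optimally. More generally, we find the exact exponent for strategies that choose a fixed number of times which items to sort.

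## 1 Introduction

Sorting is a cheap way to choose informative pairwise comparisons. Maystre and Grossglauser (2017) analyzed it in the Bradley–Terry (BT) model, with parameters drawn from a Poisson process of rate $\lambda$. They proved that Quicksort, with $O(n\log n)$ comparisons, misplaces no item by more than $O(\lambda\log n)$ positions. They also proved that repeated runs, with $O(\lambda^2n\log^6n)$ comparisons in total, place all but a vanishing fraction of the items exactly. Neither result gives a bounded error for *every* item.

The obstacle is specific to their model: parameters are well spaced on average, but there are tight clusters at many scales. A strategy that is allowed an error of $k$ positions can ignore clusters of $k+1$ items, but not clusters of $k+2$. About $nd^{k+1}$ such clusters have width about $d$, and each needs about $d^{-2}$ comparisons. The cost of scale $d$ should thus be roughly $nd^{k-1}$. This suggests that the smallest scale dominates if $k=0$, that the largest dominates if $k\ge2$, and that $k=1$ is critical.

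First, we prove this trichotomy, including the logarithmic factors and the exact constant in the critical case. The lower bounds hold for all adaptive strategies, even those that know the distribution of the parameters, and they show that the probability of success tends to zero.

Second, we determine what is lost by sorting all items again and again. The loss is polynomial in $n$ for every $k$ (Table 1). It remains polynomial if the strategy may revise, any fixed number of times, which subsets it sorts.

**Table 1.** Comparisons needed to place every item within $k$ positions.

| Tolerance | Best adaptive strategy | Repeated sorting |
|---|---|---|
| $k=0$ | $\Theta(n^2)$ | $n^{3+o(1)}$ |
| $k=1$ | $(2+o(1))\lambda^2n\log^2n$ | $n^{2+o(1)}$ |
| $k\ge2$ | $\Theta\big((1+\lambda^2/k^2)\,n\log n\big)$ | $n^{1+2/(k+1)+o(1)}$ |

### 1.1 Preliminaries and Notation

The items are $[n]=\{1,\dots,n\}$. The true ranking $\pi$ is a uniformly random permutation, so that labels carry no information, and rank $1$ is the worst. The *gaps* $x_1,\dots,x_{n-1}$ are i.i.d. $\mathrm{Exp}(\lambda)$ and independent of $\pi$. Item $i$ has parameter $\theta_i=x_1+\dots+x_{\pi(i)-1}$. When convenient, we extend the gaps to a two-sided i.i.d. sequence.

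Given $\boldsymbol\theta$, comparisons are independent, and $j$ beats $i$ with probability $1/(1+e^{\theta_i-\theta_j})$. Coded as $\pm1$, the outcome has mean $\tanh((\theta_j-\theta_i)/2)$, which we call the *bias* of $j$ against $i$. By Hoeffding's inequality, the empirical bias of $t$ comparisons deviates from its mean by at least $y$ in a given direction with probability at most $e^{-ty^2/2}$.

The *maximum displacement* of a ranking $\sigma$ is
$$D(\sigma)=\max_i|\sigma(i)-\pi(i)|.$$
We write $p^*_k(c)$ for the largest value of $\mathbf P[D(\sigma)\le k]$ over all adaptive strategies that make at most $c$ comparisons. A list of items is *$\varepsilon$-accurate* if no item's parameter exceeds that of a later item by more than $\varepsilon$.

Logarithms are natural. We fix $\lambda$ and $k$ and let $n\to\infty$, and *w.h.p.* means with probability tending to one. Implicit constants may depend on fixed parameters, unless we call them absolute.

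**Outline of the paper.** Section 2 discusses earlier work. Section 3 presents the algorithms and the theorems, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Related Work

**Sorting with constant noise.** If each comparison is wrong with a fixed probability, exact sorting costs $\Theta(n\log n)$ (Feige et al., 1994), and the leading constant is known (Gu and Xu, 2023). If errors are persistent, the best maximum displacement is $\Theta(\log n)$ (Braverman and Mossel, 2008; Geissmann et al., 2017). In these models no pair is harder to compare than another, so the phenomena studied here do not arise.

**Accuracy in the parameters.** Szörényi et al. (2015) and Falahatgar et al. (2018) compute $\varepsilon$-accurate lists, the latter with $O(\varepsilon^{-2}n\log n)$ comparisons. To imply $D\le k$ in the Poisson model, this guarantee must be used with $\varepsilon\lesssim n^{-1/(k+1)}$, which gives the last column of Table 1.

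**Gap-dependent bounds.** The exact-ranking algorithm of Ren et al. (2019) uses order $n^2\log n$ comparisons on a typical Poisson instance. Their lower bound gives order $n^2$ in expectation, for algorithms that must be correct on every instance. Our result for $k=0$ removes the logarithm and this requirement.

Heckel et al. (2018) show, for selecting the top items, that tolerating a few mistakes replaces adjacent gaps by gaps that span several ranks. This is the closest precedent for our Lemma 3. Katariya et al. (2018) study ranking into groups of prescribed sizes. To our knowledge, the thresholds for $k\ge1$ and the exponents for repeated sorting are new.

**Limited adaptivity.** Agarwal et al. (2017) and Braverman et al. (2019) trade rounds of comparisons against their number. Our stages are more powerful than rounds, because each contains entire adaptive sorts.

**Techniques.** We use successive elimination (Even-Dar et al., 2006). Grouping an approximately sorted list around well-separated centers also appears in Chierichetti et al. (2026). Choosing an experiment from a pilot sample goes back to Kiefer and Sacks (1963), and stopping boundaries that depend on $\log(Q/t)$ are in the spirit of Lai (1988). The lower bounds use change of measure, together with the device of revealing side information until the posterior becomes tractable, as in Feige et al. (1994) and Gu and Xu (2023).

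## 3 Theoretical Results

We start with results that hold for any distinct parameters. Call a pair of items *essential* if their true ranks differ by at least $k+1$.

**Lemma 1.**

(a) *If $\sigma$ orders every essential pair correctly, then $D(\sigma)\le k$.*

(b) *Let $u$ and $v$ be the first and the last, according to $\sigma$, of some $k+2$ items. If $\pi(u)-\pi(v)\ge\max\{k,1\}$, then $D(\sigma)>k$.*

*Proof.* Part (a) is an observation of Maystre and Grossglauser. If $\sigma(i)\ge\pi(i)+k+1$, then at least $k+1$ better items precede $i$, and one of them forms an essential pair with $i$. The other direction is symmetric. For (b), note that
$$[\sigma(v)-\pi(v)]+[\pi(u)-\sigma(u)]\ge k+1+\pi(u)-\pi(v)>2k.\qquad\square$$

For three items and $k=1$, part (b) has a converse: the order $(u,\cdot,v)$ has $D\le1$ *if and only if* $\theta_u<\theta_v$. One correct relation is therefore enough to handle a triple, and we are free to establish the cheapest one.

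For $0<\varepsilon\le4$, a *test at precision $\varepsilon$* compares two items $\lceil K\varepsilon^{-2}\log n\rceil$ times. It returns "close" if the absolute empirical bias is below the average of $\tanh(\varepsilon/4)$ and $\tanh(\varepsilon/2)$, and the majority winner otherwise. The test is *valid* in either of two cases:

- it returns "close" and the parameters differ by at most $\varepsilon$;
- it returns a winner whose parameter is larger by at least $\varepsilon/2$.

As $\tanh(\varepsilon/2)-\tanh(\varepsilon/4)\ge\varepsilon/60$, a suitable absolute constant $K$ makes each test valid with probability at least $1-n^{-10}$.

> **Algorithm 1: Sweep$(A,\varepsilon)$**, for a list $A$ and $\varepsilon\le1$.
>
> 1. Maintain an ordered list of *anchors*, initially empty.
> 2. Take the items of $A$ in order. Test the current item at precision $\varepsilon$ against the anchors, from the highest down, for as long as it loses.
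>    - If a test returns "close", attach the item to that anchor.
>    - If the item wins, insert it as a new anchor just above that anchor.
>    - If no anchor is left, insert it as the lowest anchor.
> 3. Test consecutive anchors at precision $4\varepsilon$. Call them *linked* if the result is "close".
> 4. Give the lowest anchor height $0$. From each anchor to the next, increase the height by $1$ if they are linked and by $10$ otherwise. Attached items inherit the height of their anchor. Return the heights $h$.

**Lemma 2.** *If all tests are valid, the following hold for all $i,j\in A$.*

(a) *If $h(j)-h(i)\ge4$, then $\theta_j>\theta_i$.*

(b) *If $|h(j)-h(i)|\le9$, then $|\theta_j-\theta_i|\le38\varepsilon$.*

(c) *Sorting $A$ by height gives a $2\varepsilon$-accurate list.*

(d) *If the input is $4\varepsilon$-accurate, there are at most $10|A|$ tests.*

> **Algorithm 2: Refine$(A,\varepsilon,k)$**, for a $4\varepsilon$-accurate list $A$.
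>
> While $A\ne\varnothing$:
> 1. Let $h\gets\mathrm{Sweep}(A,\varepsilon)$.
> 2. Record "$i$ below $j$" whenever $h(j)-h(i)\ge4$.
> 3. Keep the items $i$ such that $|h(j)-h(i)|\le9$ for at least $k+1$ other items $j$ of this sweep. Sort them by height to form the new list $A$, and halve $\varepsilon$.
>
> Return any ranking consistent with the recorded relations.

**Lemma 3.** *Let $\rho_i$ be the distance from $\theta_i$ to its $(k+1)$-st nearest neighbor in $A$. If all tests are valid, Refine ranks $A$ with maximum displacement at most $k$. Its number of comparisons is at most an absolute constant times*
$$\log n\sum_{i\in A}\big(\varepsilon^{-2}+\rho_i^{-2}\big).$$

### 3.1 Maximum Displacement in the Poisson Model

Our first theorem shows that the $O(\lambda\log n)$ guarantee of Quicksort can be improved to $2$ without changing the order of the budget in $n$.

**Theorem 1.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $\lambda>0$ and $k\ge2$, with $c^*=(1+\lambda^2/k^2)\,n\log n$,*
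$$p^*_k(\kappa_1c^*)\to0,\qquad p^*_k(\kappa_2c^*)\to1.$$

*Proof (sketch).* The upper bound follows from Lemma 3, because $\mathbf E[\rho_i^{-2}]\le8\lambda^2/k^2$. For the lower bound, a counting argument gives the term $n\log n$. The other term is the cost of ruling out, for each item, a shift of order $k/\lambda$. $\square$

Our main result shows that $2$ cannot be improved to $1$ on this budget, and gives the exact price of doing so.

**Theorem 2.** *For every fixed $\xi\in(0,2)$,*
$$p^*_1\big((2-\xi)\lambda^2n\log^2n\big)\to0,\qquad p^*_1\big((2+\xi)\lambda^2n\log^2n\big)\to1.$$

*Proof (sketch).* Almost the whole budget goes to isolated triples. About $nd^2$ triples have span about $d$, so each must be handled with error probability about $1/(nd^2)$. The best way to do this is to compare the two extreme items, which yields $d^2/8$ nats per comparison. The total is
$$\int_{n^{-1/2}}^{1}n\lambda^2y\cdot\frac{8\log(ny^2)}{y^2}\,dy=2\lambda^2n\log^2n.$$
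A pilot sample finds a nearly extreme pair at negligible cost. Conversely, we show that neglecting the triples at any scale leaves many independent chances of failure under the posterior. $\square$

**Theorem 3.** *If $c/n^2\to0$, then $p^*_0(c)\to0$. If $c/n^2\to\infty$, then $p^*_0(c)\to1$.*

*Proof (sketch).* The smallest gaps have order $1/n$, which gives the lower bound. For the upper bound, we first reach $D\le1$. We then test adjacent pairs sequentially, asking for less confidence the longer a test lasts. $\square$

None of the algorithms behind these theorems needs to know $\lambda$.

### 3.2 Repeated Sorting

An *$r$-stage sorting strategy* works as follows. At the start of each of $r$ stages, it uses the outcomes seen so far to choose a list of subsets of items, with repetitions allowed. It then sorts these subsets in order, stopping if the budget runs out. We assume only that a sort stays within its subset, compares no pair twice, and compares each item at least once. The final ranking is an arbitrary function of all the outcomes.

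The case $r=1$ includes the Multisort algorithm of Maystre and Grossglauser. It also includes their practical method, which repeats Quicksort or Mergesort and then maximizes the likelihood, and every non-adaptive design.

**Theorem 4.** *Fix $k\ge0$ and $r\ge1$, and let*
$$q=\frac{k+1}2,\qquad\beta_r=\frac1{q+q^2+\dots+q^r}.$$
*Consider a budget of $n^{1+\beta}$ comparisons, with $\beta$ fixed. If $\beta<\beta_r$, every $r$-stage sorting strategy has $D>k$ w.h.p. If $\beta>\beta_r$, some $r$-stage strategy based on Quicksort has $D\le k$ w.h.p. For $r=1$, this strategy sorts all the items in every run.*

*Proof (sketch).* After reaching precision $n^{-a}$, a strategy faces about $n^{1-2qa}$ unresolved clusters, and it cannot tell which of them are much tighter than the others. It must spread the next stage over all of them, and so it reaches only precision $n^{-(qa+\beta/2)}$. Success requires precision $n^{-1/(2q)}$. $\square$

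The trichotomy reappears as $q<1$, $q=1$ and $q>1$. For $k=0$, we have $\beta_r=1/(1-2^{-r})$. For $k=1$, we have $\beta_r=1/r$. For $k\ge2$, the exponent $\beta_r$ decays exponentially in $r$.

## 4 Conclusion

In the Poisson model, the best maximum displacement attainable with $O(n\log n)$ comparisons is exactly two. Reducing it to one costs a logarithmic factor, and reducing it to zero costs a nearly linear factor. Repeated sorting is polynomially worse in all three cases, because it does not direct its comparisons to the tight clusters.

These results are asymptotic, and we have not tuned the algorithms for practical use. The leading constant for $k\ge2$ remains open, as does the limiting success probability for $k=0$ when $c/n^2$ converges.

## A Proofs

Section A.1 analyzes the two algorithms, and Section A.2 develops tools for the lower bounds. Sections A.3–A.6 prove the four theorems.

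### A.1 Lemmas 2 and 3

*Proof of Lemma 2.* A new anchor has lost to the anchor above it and beaten the anchor below it, where these exist. Hence the anchors are always in the correct order and at least $\varepsilon/2$ apart. Every item is within $\varepsilon$ of its anchor. Linked anchors are at most $4\varepsilon$ apart, and consecutive unlinked anchors are at least $2\varepsilon$ apart.

In (a), the two anchors are separated by an unlinked step or by at least four steps. They are thus at least $2\varepsilon$ apart, so $\theta_j\ge\theta_i$, and the parameters are distinct. In (b), the anchors are separated by at most nine steps, all linked, which gives the bound $36\varepsilon+2\varepsilon$. For (c), $h(i)\le h(j)$ implies $\theta_i\le\theta_j+2\varepsilon$.

For (d), item $i$ can lose only to anchors in $[\theta_i+\varepsilon/2,\theta_i+4\varepsilon]$, and there are at most eight of them. It accounts for at most one further test in step 2 and one in step 3. $\square$

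*Proof of Lemma 3.* By Lemma 2(c), every sweep receives an input to which Lemma 2(d) applies. By Lemma 2(b), item $i$ survives a sweep at precision $\varepsilon'$ only if $\rho_i\le38\varepsilon'$. The loop therefore ends, and a geometric sum for each item gives the cost.

Let $(i,j)$ be an essential pair of $A$ with $\theta_i<\theta_j$. Let $X$ be the set of items of $A$ with parameter in $[\theta_i,\theta_j]$, so that $|X|\ge k+2$. Suppose that all of $X$ takes part in a sweep that does not record the pair. Then $h(j)\le h(i)+3$, and Lemma 2(a) gives
$$h(i)-3\le h(l)\le h(j)+3\le h(i)+6\qquad\text{for all }l\in X.$$
Hence all of $X$ survives. As the loop ends, the pair is eventually recorded. All recorded relations are correct, so a consistent ranking exists and Lemma 1(a) applies. $\square$

In the Poisson model, all gaps exceed $n^{-2}$ w.h.p. As long as the tests are valid, an item then takes part in $O(\log n)$ sweeps. By a union bound, all tests in our algorithms are valid w.h.p., and we assume this below.

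We obtain the initial list from a published result.

**Proposition 1** (Falahatgar et al., 2018). *Assume strong stochastic transitivity and the stochastic triangle inequality. There is an algorithm that, with probability at least $1-1/n$, uses $O(\delta^{-2}n\log n)$ comparisons and returns a list in which no item beats a later item with probability above $1/2+\delta$. The implicit constant is absolute.*

The BT model satisfies both assumptions, because $\tanh$ is increasing and subadditive on $[0,\infty)$. Taking $\delta=1/5$ gives a $1$-accurate list.

### A.2 Tools for the Lower Bounds

**Uniform parameters.** Shift all parameters by an extra gap $x_0$, which does not affect the comparisons, and let $L=x_0+\dots+x_n$. Given $L$, the parameters $\theta_1,\dots,\theta_n$ are i.i.d. uniform on $[0,L]$. Moreover, $n/L\to\lambda$ in probability. It is therefore enough to prove the lower bounds for i.i.d. uniform parameters, along any deterministic sequence $L$ with $n/L\to\lambda$. By fixing its random bits, we may take the strategy to be deterministic. In all cases, $c\le n^3$.

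**The idealized model.** A *grid* divides $[0,L]$ into cells of equal width $w=O(1)$. A comparison is *long* if the cells of its two items are at least $\log^2n$ apart, and *short* otherwise. In the *idealized model*, long comparisons are noiseless. This changes the joint law of the parameters and the outcomes by at most $ce^{-\log^2n}=o(1)$ in total variation. Statements about them that hold w.h.p. thus transfer between the two models.

**Hidden groups.** We reveal side information $\mathcal G$ consisting of:

- the cell of every item;
- a family of disjoint groups of items, each contained in one cell, with the cells of different groups at least $\log^2n$ apart;
- the parameters of all items outside these groups.

The family will always be chosen so that, given $\mathcal G$, the hidden parameters are independent and uniform in their cells. For a group $C$, let $\nu$ be this conditional prior of $\theta_C=(\theta_i)_{i\in C}$, and let
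$$N_C=\tfrac12\sum_{i\in C}\#\{\text{short comparisons involving }i\}.$$
Let $e_C$ be the posterior probability, given $\mathcal G$ and all outcomes, that some item of $C$ is displaced by more than $k$.

**Lemma 4.** *The following hold in the idealized model.*

(a) *For every $y>0$, we have $\mathbf P[D\le k\text{ and }\sum_Ce_C\ge y]\le e^{-y}$.*

(b) *Condition on $\mathcal G$ and $\boldsymbol\theta$, and let $\gamma,\eta\in(0,1]$. Let $U$ be a set of possible values for the parameters of $C$, all within $\ell_\infty$-distance $R$ of $\theta_C$. With probability at least $1-3\gamma$, the posterior given $\mathcal G$ and the outcomes assigns to $U$ a mass of at least*
$$\tfrac12\,\nu(U)\,\gamma^{1+1/\eta}\exp\big[-(1+\eta)N_CR^2/2\big].$$

*Proof.* Long comparisons are determined by $\mathcal G$, and a short comparison involves at most one group. The likelihood thus factorizes over the groups, and they are independent under the posterior. The true ranks of the items of $C$ depend only on $\mathcal G$ and $\theta_C$. The posterior probability of $D\le k$ is therefore at most $\prod_C(1-e_C)$, which proves (a).

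For (b), let $\Lambda(\theta')$ be the log-likelihood ratio of $\theta_C$ against $\theta'$. The posterior mass of $U$ is
$$\int_Ue^{-\Lambda}\,d\nu\Big/\int e^{-\Lambda}\,d\nu.$$
Since $\mathbf E[e^{-\Lambda(\theta')}]=1$, the denominator is at most $1/\gamma$ with probability at least $1-\gamma$.

Fix $\theta'\in U$, and let $\varphi(z)=\log(1+e^z)$, so that $\varphi''\le1/4$. Consider a short comparison with outcome $Y\in\{0,1\}$, whose log-odds are $z$ under $\theta_C$ and $z+\delta$ under $\theta'$. It adds $-\delta Y+\varphi(z+\delta)-\varphi(z)$ to $\Lambda$. This increment has conditional mean at most $\delta^2/8$ and range $|\delta|$. By Hoeffding's lemma,
$$\exp\Big[\eta\Lambda-\eta(1+\eta)\sum\delta^2/8\Big]$$
is a supermartingale, where the sum runs over the short comparisons made so far.

A comparison within $C$ has $\delta^2\le4R^2$, and one with a single item in $C$ has $\delta^2\le R^2$. Hence $\sum\delta^2\le4R^2N_C$. By Markov's inequality, the bound
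$$\Lambda(\theta')\le(1+\eta)N_CR^2/2+\eta^{-1}\log(1/\gamma)$$
fails with probability at most $\gamma$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\gamma$ it holds on at least half of the $\nu$-mass of $U$. This bounds the numerator. $\square$

Fix $m\ge2$. A *cluster* is the set of items in a cell that holds exactly $m$ items, provided that no other such cell is at distance less than $\log^2n$. Clusters are determined by the cells of the items, so they can serve as hidden groups.

**Lemma 5.** *Let the grid have $nB$ cells, where $B\ge n^{\delta}$ for a fixed $\delta>0$ and $n/B^{m-1}\to\infty$.*

(a) *W.h.p., the number of clusters is $H=(1+o(1))\,n/(m!\,B^{m-1})$.*

(b) *Let $m=k+2$. The probability that $D\le k$ and at least half of the clusters have $N_Cw^2\le1$ tends to zero.*

*Proof.* A given cell holds exactly $m$ items with probability $(1+o(1))/(m!B^m)$. Two given cells both do with probability $(1+o(1))/(m!B^m)^2$. By Chebyshev's inequality, the number of such cells is as stated. The expected number of pairs of them within distance $\log^2n$ is
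$$O(nB\cdot B\log^2n\cdot B^{-2m})=o(n/B^{m-1}),$$
which proves (a).

For (b), work in the idealized model. For each cluster and each ordered pair $(u,v)$ of its items, let $U_{uv}$ be the set of values that make $u$ the best and $v$ the worst item of the cluster. It has prior mass $1/(m(m-1))$. Apply Lemma 4(b) with $R=w$, $\eta=1$ and $\gamma=H^{-1/4}$. By Markov's inequality, w.h.p. the conclusion holds for all pairs in at least $3H/4$ clusters.

By Lemma 1(b), whatever the output, one of the sets $U_{uv}$ consists entirely of failures. If half of the clusters have $N_Cw^2\le1$, then at least $H/4$ clusters have $e_C=\Omega(H^{-1/2})$. Lemma 4(a) concludes the proof. $\square$

### A.3 Theorem 1

**Upper bound.** Apply Proposition 1, then Refine with $\varepsilon=1$. Extending the gaps to a two-sided sequence can only decrease the distances $\rho_i$. After this extension, and indexed by rank, they form a stationary, finitely dependent sequence with law $\mathrm{Gamma}(k+1,2\lambda)$. By the law of large numbers,
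$$\frac1n\sum_i\rho_i^{-2}\to\frac{4\lambda^2}{k(k-1)}\le\frac{8\lambda^2}{k^2}.$$
The bound follows from Lemma 3.

**Lower bound.** A deterministic strategy has at most $2^c$ possible outputs, and each is acceptable for at most $(2k+1)^n$ true rankings. Hence $p^*_k(c)\le2^c(2k+1)^n/n!$, which tends to zero for $c\le n\log n$.

It remains to treat $c\le\kappa\lambda^2k^{-2}n\log n$, where $\kappa=1/20000$. The theorem then holds with $\kappa_1=\kappa/2$.

Take a grid with $w=(1+o(1))18k/\lambda$, and work in the idealized model. Let $S$ be an independent, uniformly random set of $\lfloor n^{1/3}\rfloor$ items. W.h.p. their cells are pairwise at least $\log^2n$ apart, and on this event we hide them as singletons.

Call a cell *crowded* if its middle third holds at least $2k+1$ items from outside $S$. This count is binomial with mean $(6+o(1))k$, so Chebyshev's inequality shows that a cell is crowded with probability at least $4/5$. By the bounded-differences inequality, w.h.p. at least $3/4$ of the cells are crowded. Hence w.h.p. at least $2/3$ of $S$ lies in crowded cells.

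At most $n/10$ items take part in more than $20c/n$ comparisons, and $S$ is independent of the run. Thus w.h.p. at least half of the items $i\in S$ both lie in a crowded cell and have $N_{\{i\}}\le10c/n$.

Moving such an item from the bottom third of its cell to the top third changes its rank by at least $2k+1$. Whatever the output, one of these two thirds consists entirely of failures. Apply Lemma 4(b) to both, with $R=w$, $\eta=1$ and $\gamma=1/\log n$. W.h.p., at least $|S|/3$ items have
$$e_{\{i\}}\ge n^{-o(1)}\exp(-10cw^2/n)\ge n^{-1/4}.$$
Their sum tends to infinity, and Lemma 4(a) applies. $\square$

### A.4 Theorem 2

#### Lower bound

Fix a small $\eta>0$ and let $b=\lceil n^\eta\rceil$. We consider the finitely many integers $j\ge1$ for which
$$\alpha_j:=1-2j\eta>8\eta.$$
Grid $j$ has $nb^j$ cells, of width $w_j=(1+o(1))/(\lambda b^j)$. By Lemma 5(a) with $m=3$, it has $H_j=(1+o(1))n/(6b^{2j})=\Theta(n^{\alpha_j})$ clusters w.h.p.

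The *span* $d_C$ of a cluster is the difference between its largest and smallest parameters. Call the cluster *wide* if $d_C>w_j/b$. The grids are nested, so two clusters from different grids that share an item are equal, and such a cluster is not wide in the coarser grid. All wide clusters are therefore disjoint, and
$$c\ge\sum_j\ \sum_{C\text{ wide in grid }j}N_C.\tag{1}$$
We now fix $j$, hide the clusters of grid $j$, and work in its idealized model.

*Step 1: the weight of the scale.* Given $\mathcal G$, the ratios $d_C/w_j$ are i.i.d. with density $6y(1-y)$ on $[0,1]$. The variable $(w_j/d_C)^2\mathbf 1\{C\text{ wide}\}$ has mean $(6+o(1))\log b$ and second moment at most $3b^2=o(H_j)$. By Chebyshev's inequality, w.h.p.
$$W_j:=\sum_{C\text{ wide}}d_C^{-2}=(1+o(1))\frac{6H_j\log b}{w_j^2}=(1+o(1))\,\eta\lambda^2n\log n.\tag{2}$$

*Step 2: the posterior error of a cluster.* Let $C$ be wide, and let $(u,v)$ be an ordered pair of its items. Choose two intervals of length $\eta d_C/2$ inside the cell: an interval $I$ that contains $(\theta_u+\theta_v)/2$, and an interval $I'$ that contains the parameter of the third item. Let $U_{uv}$ be the set of values $\theta'$ such that $\theta'_u,\theta'_v\in I$, $\theta'_u>\theta'_v$, and the third parameter lies in $I'$.

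This set is within distance $R=(1+\eta)d_C/2$ of $\theta_C$, and
$$\nu(U_{uv})=\tfrac12\Big(\frac{\eta d_C}{2w_j}\Big)^3=\Omega(n^{-3\eta}).$$
Call $C$ *regular* if the conclusion of Lemma 4(b), with $\gamma=1/\log n$, holds for all six pairs. Take $u$ and $v$ to be the first and last items of $C$ in the output. By Lemma 1(b), every value in $U_{uv}$ is a failure. Hence a regular wide cluster has
$$e_C\ge n^{-3\eta-o(1)}\exp\big[-(1+\eta)^3N_Cd_C^2/8\big].\tag{3}$$
Given $\boldsymbol\theta$, each wide cluster is irregular with probability at most $18/\log n$. By Markov's inequality, irregular clusters contribute $o(W_j)$ to (2) w.h.p.

*Step 3: few clusters can be neglected.* Call a regular wide cluster *neglected* if
$$N_C<\frac{8(\alpha_j-8\eta)\log n}{(1+\eta)^3d_C^2}.$$
By (3), such a cluster has $e_C\ge n^{-\alpha_j+5\eta-o(1)}$. By Lemma 4(a), the probability that $D\le1$ while at least $n^{\alpha_j-4\eta}$ clusters are neglected tends to zero. A smaller number of neglected clusters contributes at most
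$$n^{\alpha_j-4\eta}b^2/w_j^2=O(n^{1-2\eta})$$
to (2). Therefore, outside an event of probability $o(1)$, the event $D\le1$ implies
$$\sum_{C\text{ wide}}N_C\ge(1-o(1))\frac{8\eta(\alpha_j-8\eta)}{(1+\eta)^3}\lambda^2n\log^2n.$$

*Step 4: summing the scales.* The last statement involves only the parameters and the outcomes. It therefore holds in the original model, simultaneously for all $j$. As $\eta\to0$,
$$\sum_j\frac{8\eta(\alpha_j-8\eta)}{(1+\eta)^3}\to8\int_0^{1/2}(1-2y)\,dy=2.$$
Choose $\eta$ so that this sum exceeds $2-\xi$. By (1), a budget of $(2-\xi)\lambda^2n\log^2n$ then forces $\mathbf P[D\le1]\to0$. $\square$

#### Upper bound

Let $Q=n\log^2n$ and $d_*=(n\log n)^{-1/2}$. Let $\varepsilon_0$ be the largest power of two not exceeding $\log^{-1/4}n$. Write $d_s=x_s+x_{s+1}$ for the span of the triple that starts at rank $s$.

**Lemma 6.** *W.h.p., $\min_sd_s\ge d_*$ and the following hold, with sums over the $s$ for which $d_s\le1$:*
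$$\sum d_s^{-2}=O(n\log n),\tag{4}$$
$$\sum d_s^{-2}\log(Qd_s^2)\le\big(\tfrac14+o(1)\big)\lambda^2n\log^2n,\tag{5}$$
$$\sum d_s^{-2}\,\mathbf 1\{\min(x_{s-1},x_{s+2})\le4\varepsilon_0\}=o(n\log n).\tag{6}$$

*Proof.* The density of $d_s$ at $y$ is at most $\lambda^2y$. A union bound gives the first claim, so we may restrict all sums to $d_*\le d_s\le1$. The mean of (4) is then $O(n\log n)$, and that of (5) is at most
$$n\lambda^2\int_{d_*}^1\log(Qy^2)\frac{dy}y\le\tfrac14\lambda^2n\log^2Q.$$
The $d_s$ are $1$-dependent, and $\mathbf E[d_s^{-4};\,d_s\ge d_*]=O(n\log n)$. The two variances are thus $O(n^2\log n)$ and $O(n^2\log^3n)$, and Chebyshev's inequality applies. By independence of the gaps, the mean of (6) is $O(\varepsilon_0n\log n)$, and Markov's inequality applies. $\square$

The algorithm applies Proposition 1 and then sweeps *all* items at precisions $1,\frac12,\dots,\varepsilon_0$, sorting by height each time. This costs $O(n\log^{3/2}n)$. It then cuts the final list into *blocks* at every unlinked step. By Lemma 2(a), the blocks are intervals of the true ranking and are in the right order. Every gap within a block is at most $4\varepsilon_0$. It suffices to rank each block with maximum displacement at most one.

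Blocks of one or two items need no further work.

Blocks of four or more items are passed to Refine with $\varepsilon=\varepsilon_0$ and $k=1$. An item $i$ and its two nearest neighbors in the block form a consecutive triple of span at most $2\rho_i$. This triple is next to another gap of the block, and each triple arises from at most three items. By Lemma 3 and (6), these blocks cost $o(n\log^2n)$ in total.

Blocks of three items are passed to the following procedure, where $\eta\in(0,1/8)$ is fixed and $z=\log^{1/4}n$.

> **Algorithm 3: Triple.**
>
> 1. For $t=1,2,4,\dots$, compare each of the three pairs $t$ times afresh. Let $\hat g$ be the largest empirical bias, say that of $v$ against $u$. Stop as soon as $\hat g\ge z/\sqrt t$.
> 2. Let $\ell=\max\{1,\log(Q\hat g^2)\}$ and $f=(1-2\eta)\hat g$. Compare $u$ and $v$ another $T=\lceil2\ell/f^2\rceil$ times. If the empirical bias of $v$ in these comparisons is at least $f$, return the order $(u,\cdot,v)$.
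> 3. Otherwise, call Refine with $\varepsilon=\varepsilon_0$ and $k=1$.

**Lemma 7.** *Uniformly over triples of span $d\in[d_*,8\varepsilon_0]$, step 2 returns an order with $\theta_u>\theta_v$ with probability $O(1/(Qd^2))$. If the tests in step 3 are valid, the cost is at most*
$$\frac{8(1+\eta)^3}{(1-2\eta)^2}\cdot\frac{\log(Qd^2)}{d^2}+Y,$$
*where $Y\ge0$ and $\mathbf E[Y]=o(d^{-2}\log n)$.*

*Proof.* The largest true bias is $g=\tanh(d/2)=(1-o(1))d/2$. Let $t^*$ be the least power of two with $z/\sqrt{t^*}\le g/2$, and let $\tau$ be the last value of $t$ in step 1. For $t\ge t^*$, step 1 continues past $t$ with probability at most $e^{-tg^2/8}$. Hence $\mathbf E[\tau^2]=O(z^4/d^4)$. The cost of step 1 is at most $6\tau$, which has mean $O(z^2/d^2)=o(d^{-2}\log n)$. Since $\hat g^{-2}\le\tau/z^2$, we also get
$$\mathbf E[\hat g^{-4}]=O(d^{-4}).\tag{7}$$

If $\theta_u>\theta_v$, step 2 accepts with conditional probability at most $e^{-Tf^2/2}\le1/(Q\hat g^2)$. With (7), this proves the first claim.

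Let $\mathcal E$ be the event that, for each $t\le t^*$ that is reached, all empirical biases are within $\eta z/\sqrt t$ of their means. Its complement has probability $O(\log n)\,e^{-\eta^2z^2/2}=o(1)$. On $\mathcal E$, we have $\tau\le t^*$, and the errors at $t=\tau$ are at most $\eta\hat g$. The true bias of $v$ against $u$ is then at least $(1-\eta)\hat g$, and
$$g/(1+\eta)\le\hat g\le g/(1-\eta)\le d.$$
As $Qd^2\ge\log n$, it follows that $\ell\to\infty$ and $\ell\le\log(Qd^2)$. Thus on $\mathcal E$, for large $n$, the number $T$ is at most the main term in the statement. Moreover, step 2 rejects with probability at most $e^{-T\eta^2\hat g^2/2}\le e^{-\eta^2\ell}=o(1)$.

We always have $T=O(\hat g^{-2}\log n)$. By (7) and the Cauchy–Schwarz inequality, $\mathbf E[T;\mathcal E^c]=o(d^{-2}\log n)$. Finally, step 3 is reached with probability $o(1)$, and by Lemma 3 it costs $O(d^{-2}\log n)$. $\square$

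Condition on parameters that satisfy Lemma 6, and on the blocks. By (4) and Lemma 7, step 2 errs on some block with probability $O(n\log n/Q)=o(1)$. By (4) and Markov's inequality, the terms $Y$ sum to $o(n\log^2n)$ w.h.p. By (5), the total cost is w.h.p. at most
$$\Big(\frac{2(1+\eta)^3}{(1-2\eta)^2}+o(1)\Big)\lambda^2n\log^2n.$$
Taking $\eta$ small completes the proof. $\square$

### A.5 Theorem 3

**Lower bound.** We may assume that $n\le c=o(n^2)$. Take $m=2$ and $B=\lceil n^{1/2}c^{1/4}\rceil$. Then $n/B\to\infty$, and every cluster has $N_Cw^2\le cw^2=O(\sqrt c/n)=o(1)$. Lemma 5(b) gives the claim.

**Upper bound.** Apply Proposition 1, then Refine with $\varepsilon=1$ and $k=1$. After the two-sided extension, $\rho_i\sim\mathrm{Gamma}(2,2\lambda)$. Hence all $\rho_i$ exceed $1/n$ w.h.p., and $\mathbf E[\rho_i^{-2};\,\rho_i\ge1/n]=O(\log n)$. By Lemma 3, we obtain w.h.p. a ranking $\sigma$ with $D(\sigma)\le1$ at a cost of $o(n^2)$.

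Such a ranking differs from $\pi$ by disjoint transpositions of neighbors. It therefore suffices to order each of the $n-1$ pairs that are adjacent in $\sigma$.

Let $Q$ now be the largest power of two not exceeding $c$. For each of these pairs and for $t=1,2,4,\dots,Q$, make $t$ fresh comparisons. Stop and declare the majority winner as soon as the absolute empirical bias is at least
$$f_t=\sqrt{2\log(Q/t)/t}.$$
This happens at the latest at $t=Q$, where ties are broken arbitrarily.

The expected number of pairs of items at distance at most $d$ is at most $\lambda nd$, and fewer than $n$ pairs are tested. Hence, for every $y>0$, the expected number of tested pairs with absolute bias $g\le y$ is $O(ny)$. For any nonincreasing $F\ge0$, it follows that
$$\mathbf E\sum_{\text{tested pairs}}F(g)=O(n)\int_0^\infty F(y)\,dy.\tag{8}$$

A pair is ordered wrongly at step $t$ with probability at most $e^{-t(f_t+g)^2/2}\le(t/Q)e^{-tg^2/2}$. By (8), the expected number of mistakes is
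$$O(n)\sum_t\sqrt t/Q=O(n/\sqrt Q)=o(1).$$
A pair continues past step $t$ with probability at most $e^{-t(g-f_t)_+^2/2}$. By (8), the expected cost is at most
$$n+O(n)\sum_tt\,(f_t+t^{-1/2})=O(n\sqrt Q)=o(c).$$
Markov's inequality completes the proof. $\square$

### A.6 Theorem 4

For $\beta'>0$, define the increasing sequence
$$a_0=0,\qquad a_{j+1}=qa_j+\beta'/2.$$
It satisfies $2qa_r=\beta'/\beta_r$.

#### Upper bound

We use two published facts about Quicksort with uniformly random pivots.

- Under BT comparisons, it places $j$ above $i$ with exactly the probability that $j$ beats $i$ (Ailon, 2008, Theorem 4.1).
- On any tournament of $s$ items, it makes $O(s\log s)$ comparisons in expectation (Ailon and Mohri, 2010, Theorem 3).

Choose $\beta'\in(\beta_r,\beta)$, and let $\varepsilon_j=n^{-a_j}$ and $A_1=[n]$. In stage $j$, run Quicksort $\lceil K\varepsilon_j^{-2}\log n\rceil$ times on $A_j$. For each pair in $A_j$, its relative orders in these runs are independent BT outcomes. We can thus carry out tests at precisions $\varepsilon_j$ and $3\varepsilon_j$ for all pairs, and w.h.p. they are all valid.

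Record the winners of the tests at precision $\varepsilon_j$. Let $A_{j+1}$ consist of the items that are "close" to at least $k+1$ others at precision $3\varepsilon_j$.

Suppose that an essential pair and all the items between them lie in $A_j$, and that the pair is not recorded. These items are then within $\varepsilon_j$ of each other, so they all lie in $A_{j+1}$. On the other hand, every item of $A_{j+1}$ has $k+1$ others within distance $3\varepsilon_j$. The expected number of such items is $O(n^{1-2qa_j})$.

For $j=r$ this is $o(1)$. Hence w.h.p. every essential pair is recorded, and by Lemma 1(a) any consistent ranking has $D\le k$. On the event that the earlier tests are valid, the expected cost of stage $j+1$, for $0\le j<r$, is
$$O\big(n^{1-2qa_j+2a_{j+1}}\log^2n\big)=O\big(n^{1+\beta'}\log^2n\big)=o(n^{1+\beta}).\qquad\square$$

#### Lower bound

We may assume that $\beta>0$. Let $c=n^{1+\beta}$, and choose $\xi>0$ such that $\beta'=\beta+2\xi<\beta_r$. A completed sort of $s$ items makes at least $s/2$ comparisons. After discarding subsets that cannot be reached within the budget, we may thus assume that the sizes of the subsets listed in any stage sum to at most $2c+n\le3c$.

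For $1\le j\le r$, let grid $j$ have $nB_j$ cells, where $B_j$ is the least power of two that is at least $n^{a_j}$. The grids are nested, and their widths are $w_j=\Theta(n^{-a_j})$. Let $m=k+2$ and $M_j=n^{2a_j-\xi}$.

For a set $X$ of items, let $V_j(X)$ be the sum over $i\in X$ of the number of subsets listed in stages $1,\dots,j$ that contain $i$. It is determined by $X$ and the outcomes of stages $1,\dots,j-1$.

Define a law $\mathbf P_j$ as follows. Draw a uniformly random $m$-set $X$, condition on its items lying in one cell of grid $j$, and run the strategy. For any event $\mathcal E(X)$,
$$\mathbf P_j[\mathcal E(X)]=\frac{\mathbf E\,\#\{m\text{-sets }X\text{ in one cell of grid }j\text{ for which }\mathcal E(X)\text{ holds}\}}{Z_j},\tag{9}$$
where $Z_j=\binom nm(nB_j)^{1-m}=\Theta(n^{1-2qa_j})$.

Call an item *nearby* if it is within distance $2\log^2n$ of the cell of $X$. Under $\mathbf P_j$, w.h.p. this cell holds no item outside $X$, and there are at most $\log^3n$ nearby items.

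We prove by induction that
$$\mathbf P_j[V_j(X)>M_j]\to0\qquad(1\le j\le r).\tag{10}$$
The first list does not depend on $\boldsymbol\theta$, so $V_1(X)$ has mean at most $3mc/n=o(M_1)$. This proves the case $j=1$.

Assume (10) for some $j<r$. The $m$-sets that are alone in their cells are disjoint, so at most $3rc/M_{j+1}$ of them have $V_{j+1}>M_{j+1}$. By (9),
$$\mathbf P_j[V_{j+1}(X)>M_{j+1}]\le o(1)+\frac{3rc}{M_{j+1}Z_j}=o(1)+O(n^{-\xi}).\tag{11}$$

We now transfer this bound to $\mathbf P_{j+1}$. Couple the parameters under the two laws so that they have the same set $X$, the same cell of grid $j$ containing $X$, and the same values outside $X$. Fix a realization with at most $\log^3n$ nearby items. Run stages $1,\dots,j$, but halt before any stage $l$ for which $V_l(X)>M_j$.

In this halted run, at most $M_j\log^3n$ comparisons are between an item of $X$ and a nearby item. Each contributes at most $(2w_j)^2/8$ to the Kullback–Leibler divergence between the two laws of the run. Any other comparison involving $X$ contributes at most $e^{-\log^2n}$, because $\varphi''(z)\le e^{-|z|}$. The remaining comparisons contribute nothing. The divergence is therefore
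$$O(n^{-\xi}\log^3n)+ce^{-\log^2n}=o(1).$$
By Pinsker's inequality, the two laws of the halted run are at total variation distance $o(1)$.

The event that the run is not halted and $V_{j+1}(X)\le M_{j+1}$ is determined by $X$ and the halted run. It holds w.h.p. under $\mathbf P_j$, by (10) and (11). It therefore holds w.h.p. under $\mathbf P_{j+1}$, which completes the induction.

Finally, under $\mathbf P_r$ we have w.h.p.
$$N_X\le M_r\log^3n=o(w_r^{-2}).$$
By (9), the expected number of clusters of grid $r$ with $N_Cw_r^2>1$ is $o(Z_r)$. Since $2qa_r<1$, we have $Z_r\to\infty$, and Lemma 5(a) shows that there are $(1+o(1))Z_r$ clusters w.h.p. By Lemma 5(b), $\mathbf P[D\le k]\to0$. $\square$
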